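# Noise-Free Output Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an output code that turns a block of noisy examples into one binary example and has a sharp threshold in squared loss. A predictor whose loss is slightly below the threshold classifies the coded examples almost without error. Conversely, any classifier that beats guessing on them can be decoded into a predictor whose loss is at most ε above the threshold. The code is fixed in advance, and all computations are polynomial in 1/ε. There are three consequences:

1. Cost estimation and class probability estimation reduce to one parallel round of weak learning on noise-free binary problems. Binary regret 0.49 on each created problem implies $l_2$-regret ε. Regret may be measured against any class of experts.
2. For every loss on finitely many labels, we determine the least regret that a reduction of this kind can guarantee. It is twice the uniform distance from the Bayes risk of the loss to the Bayes risks of weighted least squares.
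3. With two labels, this regret is zero exactly when the Bayes risk is operator concave. Squared, logarithmic and exponential loss qualify. For 0/1 loss the regret is exactly 1/8.

## 1 Introduction

**Background:** Reductions to binary classification come with two kinds of guarantee. Error-correcting output codes [1, 2] transform *error*, which is informative only when the binary problems have little noise. Langford and Beygelzimer [3] showed that a modified code, SECOC, transforms *regret*, the excess of the loss over the best achievable loss. Their guarantee survives noise, but the noise is handed to the binary learner, which must then be nearly optimal on a noisy problem.

**Motivation:** In communication, a good code removes the noise altogether below a threshold. We ask whether an output code can do the same for learning. The created problem should have no noise, a weak solution should suffice, and the decoded predictor should still have small regret. This would join the two kinds of guarantee contrasted in [3]. It also bears on two other concerns raised there: whether the created problems are harder than the original, and whether regret can be measured against a class of experts.

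We give such a code for squared loss, the *spiked output code* (SPOC). We then show that it is universal. For every loss, SPOC combined with a simple preprocessing step approaches the best regret attainable by any collection of codes fixed in advance. Section 4 gives the applications and Section 5 the matching lower bound.

**General Comment:** As in [3], the statements concern induced distributions and assume nothing about the data distribution. "Noise-free" means that the noise rate δ can be made as small as desired, at a cost polynomial in log(1/δ). A learner using polynomially many examples is then unlikely to see even one noisy label.

**Context:** Error-correcting tournaments [4] improve SECOC to a linear regret transform for multiclass classification, but still need small binary regret. Kalai and Servedio [5] showed that, under cryptographic assumptions, ordinary black-box boosting stops at the noise rate. Agnostic boosters [6, 7] reach small regret by calling a noise-tolerant learner many times in sequence. Hopkins et al. [8] use a noise-free learner, but run it on exponentially many labelings of a sample. Boneh and Lipton [9] use coding to amplify weak learners of a noise-free target, and Prairie and Tan [10] develop boosting through list decoding.

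The closest ideas come from cryptography. Sahai and Vadhan [11] polarize statistical distance, and Holenstein and Renner [12] found the limit of oblivious polarization. Our value 1/8 is the learning counterpart of that limit. Berman et al. [13] treat triangular discrimination, a relative of squared loss, through entropy, and Vadhan and Zheng [14] relate log loss to pseudoentropy. The hashing used in that line of work does not let a good predictor solve the created problem efficiently. Our code does.

Several tools are borrowed. The threshold is the phase transition of a spiked random matrix [15], and the calculation below the threshold follows [16]. The decoder combines a hybrid argument, as in [17], with the updates of [6, 18]. The lower bound uses the "less noisy" order on channels [19], whose connection with χ²-divergence and operator convexity is due to Makur and Polyanskiy [20]. The contributions here are the reduction (Theorem 1) and the exact formula for all losses (Theorem 2).

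## 2 The SPOC Reduction

Let $X$ be a countably infinite feature space. Binary labels are $\pm1$, and $e(P,B)$ is the error rate of a classifier $B$ on a distribution $P$. A *loss* assigns a number $\ell(a,y)\in[0,\infty)$ to each action $a$ and label $y$. For a predictor $f$ mapping features to actions, let $\ell(D,f)=E_{(x,y)\sim D}\,\ell(f(x),y)$.

**Definition 1.** A *block code* of length $m$ consists of two maps. Train is a randomized map from $m$ labeled examples to a binary example $((x_1,\dots,x_m,z),b)$, where $z$ is an added feature. Lift maps $(x_1,\dots,x_m,z)$ and actions $a_1,\dots,a_m$ to $\pm1$.

We write $\mathrm{Train}(D)$ for the distribution induced by $m$ independent draws from $D$. We write $\mathrm{Lift}(f)$ for the binary classifier obtained by setting $a_i=f(x_i)$.

**Definition 2.** Fix $\delta,\gamma\in(0,1/2]$. A classifier $B$ for a block code is *adequate* for $(D,f)$ if

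$$e(\mathrm{Train}(D),\mathrm{Lift}(f))\le\delta\quad\Longrightarrow\quad e(\mathrm{Train}(D),B)\le\tfrac12-\gamma .$$

Thus $B$ must beat guessing when $f$ makes the problem noise-free, and is otherwise unconstrained. Any classifier with binary regret at most $1/2-\gamma-\delta$ is adequate for every $f$.

**Definition 3.** A *static reduction* is a finite list of block codes, chosen independently of $D$, together with a decoder. The decoder receives one classifier per code, draws a bounded number of examples from $D$, and returns a possibly randomized predictor $g$. The reduction *has regret* $\rho\ge0$ if

$$E\,\ell(D,g)\le\ell(D,f)+\rho$$

for all $D$, all $f$, and all classifiers adequate for $(D,f)$.

The basic code is for binary labels and predictors $f:X\to[-1,1]$. It is convenient to replace squared loss by the *score*

$$s(D,f)=1-E(y-f(x))^2=2E[yf(x)]-E[f(x)^2].$$

The code has an accuracy $\epsilon\in(0,1/2]$ and a level $\theta\in[\epsilon,1]$. Set

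$$L=\Big\lceil \frac{4\ln(1/\gamma)}{\sqrt\epsilon}\Big\rceil,\qquad n=\Big\lceil \frac{240^2}{\epsilon^4}\ln\frac{2L}{\delta}\Big\rceil,\qquad r=\Big\lceil\frac{32}{\epsilon^2}\ln\frac{Ln^2}{\delta}\Big\rceil,$$

$$m=Lr\binom n2,\qquad \kappa=\frac1{\sqrt{\theta rn}},\qquad \Delta=\frac{\epsilon^2\sqrt n}{120},\qquad \tau=\frac\gamma m .$$

SPOC-Train hides a rank-one signal in a noise matrix, using the labels as a mask. A predictor removes part of the mask, and the signal becomes visible when its score passes θ. Real arithmetic and Gaussian draws are counted at unit cost.

---
**Algorithm 1** SPOC-Train ($m$ labeled examples)

1. Divide the examples into $L$ *panels*. A panel has one *cell* of $r$ examples for each pair $1\le i<j\le n$.
2. For each panel $l$, independently:
   - Draw $b_l\in\{\pm1\}$ and $\sigma\in\{\pm1\}^n$ uniformly.
   - For each example $(x,y)$ in cell $ij$, draw $\xi\sim N(0,1)$. The example's *hint* is $\xi+\kappa\sigma_i\sigma_jy$ if $b_l=1$, and $\xi$ if $b_l=-1$.
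   - Draw a *diagonal* of $n$ independent $N(0,2)$ values.
3. Return the $x$'s, hints and diagonals as features, with label $b=\prod_l b_l$.

---
**Algorithm 2** SPOC-Lift (predictor $f$, features of a coded example)

1. For each panel, form a symmetric matrix $Y$ with the given diagonal. For cell $ij$, let $w$ be the vector of its $r$ predictions $f(x)$, scaled to unit length (use a fixed unit vector if all are zero). Set $Y_{ij}$ to the inner product of $w$ with the cell's hints.
2. Guess $b_l=1$ if $\lambda_{\max}(Y)>2\sqrt n+\Delta$, and $b_l=-1$ otherwise.
3. Return the product of the guesses.

---
**Algorithm 3** SPOC-Decode (classifier $B$, examples from $D$)

Start with $g=0$. Repeat the following at most $\lceil 2/(\epsilon\tau^2)\rceil$ times, then return $g$.

1. From fresh examples, compute estimates $\hat v$ of $v=E[g(x)^2]$ and $\hat\mu$ of $\mu=E[yg(x)]$.
2. If $\hat v\le\theta-2\epsilon$, build a function $h$ as follows.
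   - Draw $m$ examples, a uniform position $i\le m$, and coins for SPOC-Train.
   - Replace each label after position $i$ by an independent sign with mean $g(x)$.
   - Let $\Psi(x,y)$ be $b$ times the prediction of $B$ when $(x,y)$ is placed at position $i$ and the block is coded with these coins.
   - Set $h(x)=(\Psi(x,1)-\Psi(x,-1))/2$.
3. Otherwise, if $\hat\mu\le\hat v-2\epsilon$, set $h=-g$.
4. If neither case applies, return $g$.
5. Replace $g$ by $g+\tau h$, clipped to $[-1,1]$.

---

Step 1 uses enough examples that, with probability $1-\epsilon/2$, all estimates in the run are within $\epsilon/2$. The output is evaluated at a new point by replaying the updates, with at most two calls to $B$ for each. The decoder never retrains $B$.

## 3 The Main Theorem

**Theorem 1.** (SPOC Threshold) *For every distribution $D$ on $X\times\{\pm1\}$:*

1. *If $s(D,f)\ge\theta+\epsilon$, then $e(\text{SPOC-Train}(D),\text{SPOC-Lift}(f))\le\delta$.*
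2. *If $e(\text{SPOC-Train}(D),B)\le1/2-\gamma$, then with probability at least $1-\epsilon$, SPOC-Decode returns $g$ with $s(D,g)\ge\theta-8\epsilon$.*

*The length $m$ is polynomial in $1/\epsilon$, $\log(1/\delta)$ and $\log(1/\gamma)$. Train and Lift take time polynomial in $m$. Decode and its output take time polynomial in $m/\gamma$, counting evaluations of $f$ and $B$ at unit cost.*

Let $\Gamma$ be a symmetric $n\times n$ matrix with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it. Its law is invariant under orthogonal conjugation. We use two standard facts.

- **(G1)** [21] $E\lambda_{\max}(\Gamma)\le2\sqrt n$. For fixed symmetric $S$, Gaussian concentration shows that $\lambda_{\max}(S+\Gamma)$ deviates from its mean by at least $u$ in a given direction with probability at most $e^{-u^2/4}$.
- **(G2)** [22] There is a random orthogonal matrix fixing $e_1$ that conjugates $\Gamma$ to a tridiagonal matrix. The diagonal entries are $N(0,2)$, and the off-diagonal entries are distributed as $\chi_{n-1},\dots,\chi_1$.

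**Lemma 1.** *If $0<\eta\le1/5$ and $\lambda\ge1+\eta$, then*

$$E\lambda_{\max}(\lambda\sqrt n\,e_1e_1^T+\Gamma)\ge\Big(2+\frac{\eta^2}{1+\eta}\Big)\sqrt n-\frac4{\eta\sqrt n}.$$

*Proof.* Let $T$ be the matrix after the conjugation in (G2). Put $q=1/(1+\eta)$ and $u_i=q^{i-1}$. Since $E\chi_j^2=j$ and $\mathrm{Var}\,\chi_j\le1$,

$$E\chi_{n-i}\ge\sqrt{n-i-1}\ge\sqrt n-(i+1)/\sqrt n .$$

The last expression is negative for $i\ge n$, so we may extend the following sum to infinity:

$$E\,u^TTu\ \ge\ \frac{\sqrt n}q+2\sum_{i\ge1}q^{2i-1}\Big(\sqrt n-\frac{i+1}{\sqrt n}\Big)\ \ge\ \frac{\sqrt n}q+\frac{2q\sqrt n}{1-q^2}-\frac4{(1-q^2)^2\sqrt n}.$$

Also $E\,u^TTu\ge0$ and $\|u\|^2\le1/(1-q^2)$. Hence $E\lambda_{\max}(T)\ge(1-q^2)E\,u^TTu$. The claim follows from $q+1/q=2+\eta^2/(1+\eta)$ and $1-q^2\ge\eta$. □

For $g:X\to[-1,1]$, let $D_g$ have the same features as $D$ and labels with conditional mean $g(x)$.

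**Lemma 2.** *If $v=E[g(x)^2]\le\theta-\epsilon$, then every classifier $B$ has $E[bB]\le\gamma$ under $\text{SPOC-Train}(D_g)$.*

*Proof.* Let $P_+$ and $P_-$ be the laws of the features of one panel given $b_l=1$ and $b_l=-1$. Their likelihood ratio is

$$\Lambda=E_\sigma\prod_{i<j}\ \prod_{(x,z)\in\text{cell }ij}E_{y|x}\exp(\kappa\sigma_i\sigma_jyz-\kappa^2/2),$$

where $z$ is the hint attached to $x$. Write $\Lambda^2$ using independent copies $\sigma',y'$, and put $\zeta_i=\sigma_i\sigma_i'$. Under $P_-$ the pairs $(x,z)$ are independent, and each pair in cell $ij$ contributes the factor

$$E\exp(\kappa^2\zeta_i\zeta_jyy')=\cosh\kappa^2+\zeta_i\zeta_jv\sinh\kappa^2\le\exp\big(\kappa^4/2+\zeta_i\zeta_jv\tanh\kappa^2\big).$$

Multiply these factors. Using $\sum_{i<j}\zeta_i\zeta_j\le(\sum_i\zeta_i)^2/2$ and then $\tanh\kappa^2\le\kappa^2$ gives

$$E_-\Lambda^2\le\exp\Big(\frac1{4\theta^2r}\Big)\,E_\zeta\exp\Big(\frac v\theta\cdot\frac{(\sum_i\zeta_i)^2}{2n}\Big).$$

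For $0\le t<1$ and an auxiliary $\xi\sim N(0,1)$,

$$E_\zeta e^{t(\sum\zeta_i)^2/(2n)}=E_\xi E_\zeta e^{\xi\sqrt{t/n}\sum\zeta_i}\le E_\xi e^{t\xi^2/2}=(1-t)^{-1/2}.$$

Since $r\ge\theta^{-2}$ and $1-v/\theta\ge\epsilon$, we get $E_-\Lambda^2\le2/\sqrt\epsilon$.

Let $H=E_-\sqrt\Lambda$. Hölder's inequality gives $1=E_-\Lambda\le H^{2/3}(E_-\Lambda^2)^{1/3}$, so $H^2\ge\sqrt\epsilon/2$. The total variation distance between $P_+$ and $P_-$ is therefore at most $\sqrt{1-H^2}\le e^{-\sqrt\epsilon/4}$.

This distance equals $E\,|E[b_l\mid\text{panel }l]|$. The panels are independent, so

$$E[bB]\le E\,\big|E[b\mid\text{features}]\big|\le e^{-L\sqrt\epsilon/4}\le\gamma.\qquad\square$$

*Proof of Theorem 1.* The bounds on length and time follow from the parameters.

*Part 1.* It suffices to show that each panel is guessed wrongly with probability at most $\delta/L$. The choice of $n$ gives $\Delta\ge1$ and $e^{-\Delta^2/4}\le\delta/(2L)$. If $b_l=-1$, then $Y$ is distributed as $\Gamma$, and (G1) gives the bound.

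Suppose $b_l=1$. In one cell, let $\mathbf f$ and $\mathbf y$ be the vectors of predictions and labels. The terms $2yf(x)-f(x)^2$ lie in $[-3,1]$. By Hoeffding's inequality,

$$2\langle\mathbf f,\mathbf y\rangle-\|\mathbf f\|^2\ge r(\theta+\epsilon/2)\tag{1}$$

fails with probability at most $e^{-r\epsilon^2/32}$. Thus (1) holds in all cells of the panel except with probability $\delta/(2L)$. Condition on such examples and on $\sigma$.

By (1), $\langle w,\mathbf y\rangle>0$. Expanding $(\langle w,\mathbf y\rangle-\|\mathbf f\|)^2\ge0$ shows that $\langle w,\mathbf y\rangle^2$ is at least the left side of (1). Let $A$ be symmetric with zero diagonal and entries $A_{ij}=\kappa\langle w,\mathbf y\rangle$. Then for $i\ne j$,

$$\frac{1+\epsilon/5}{\sqrt n}\le\sqrt{\frac{1+\epsilon/2}n}\le A_{ij}\le\frac1{\sqrt{\theta n}}\le1,$$

and $Y$ is distributed as $\mathrm{diag}(\sigma)\,A\,\mathrm{diag}(\sigma)+\Gamma$.

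The function $F(S)=E\lambda_{\max}(S+\Gamma)$ is convex and invariant under orthogonal conjugation. Average $A$ over all permutations of the coordinates, and let $\bar A$ be its mean off-diagonal entry. Then

$$E\lambda_{\max}(Y)=F(A)\ge F\big(\bar A(\mathbf 1\mathbf 1^T-I)\big)=F(\bar An\,e_1e_1^T)-\bar A .$$

By Lemma 1 with $\eta=\epsilon/5$, this is at least $2\sqrt n+\epsilon^2\sqrt n/30-2\ge2\sqrt n+2\Delta$. By (G1), the guess is wrong with conditional probability at most $\delta/(2L)$.

*Part 2.* Consider a round with accurate estimates that ends in an update. We claim that

$$E_h\,E_{(x,y)\sim D}\big[h(x)(y-g(x))\big]\ge\tau.\tag{2}$$

In step 3 the left side is $v-\mu\ge\epsilon\ge\tau$.

In step 2 we have $v\le\theta-\epsilon$. Let $C_i$ be $E[bB]$ when the first $i$ examples of a block come from $D$ and the rest from $D_g$. By assumption $C_m\ge2\gamma$, and by Lemma 2, $C_0\le\gamma$. Now $\Psi(x,y)$ is $yh(x)$ plus a function of $x$ alone. So, given the position $i$, the left side of (2) equals $C_i-C_{i-1}$. Averaging over $i$ proves (2).

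Clipping cannot increase squared loss, and $|h|\le1$. By (2), each such update lowers the expected squared loss by at least $2\tau^2-\tau^2=\tau^2$. The loss starts at 1 and is nonnegative. Hence the expected number of updates made before any inaccurate estimate is at most $\tau^{-2}$.

By Markov's inequality, with probability at least $1-\epsilon$ the decoder returns in step 4 with accurate estimates. In that case

$$s(D,g)=2\mu-v\ge2\hat\mu-\hat v-\tfrac32\epsilon>\hat v-\tfrac{11}2\epsilon>\theta-8\epsilon.\qquad\square$$

## 4 Applications and Corollaries

### 4.1 Reduction to Noise-Free Learning

One code suffices when the target score is known. Otherwise we use a grid of levels in parallel.

**Corollary 1.** (Squared Loss) *For all $\epsilon,\delta,\gamma\in(0,1/2]$, squared loss on binary labels has a static reduction with regret ε. It uses at most $19/\epsilon$ codes and satisfies the polynomial bounds of Theorem 1. Its excess loss is also at most ε with probability $1-\epsilon$.*

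*Proof.* Use SPOC with accuracy $\epsilon'=\epsilon/19$ at the levels $\epsilon',2\epsilon',\dots$ up to 1. Decode every classifier and add the candidate $g=0$. Estimate all scores to within $\epsilon'/2$, with failure probability $\epsilon'$, and return the best candidate.

If $s(D,f)<2\epsilon'$, the zero candidate is within $2\epsilon'$ of $f$. Otherwise some level satisfies $s(D,f)-2\epsilon'<\theta\le s(D,f)-\epsilon'$. By part 1 of Theorem 1 and adequacy, its classifier has error at most $1/2-\gamma$. By part 2, it yields a score of at least $s(D,f)-10\epsilon'$ with probability $1-\epsilon'$.

So the excess loss is at most $11\epsilon'$ except with probability $2\epsilon'$, and it never exceeds 4. □

To compete with a class $\mathcal F$ of experts, it is enough to weakly learn $\{\text{SPOC-Lift}(f):f\in\mathcal F\}$ in the noise-free PAC model. Suppose the learner uses $n_0$ examples and has advantage at least $\gamma+\delta$. At the level chosen in the proof, its whole training set agrees with $\text{SPOC-Lift}(f)$ except with probability $n_0\delta$. Its output is therefore adequate, apart from this probability and its own probability of failure. If $n_0$ and the inverse advantage are polynomial in $m$, suitable inverse polynomial $\delta$ and $\gamma$ exist, because $m$ depends on them only polylogarithmically.

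For example, let the labels be $h(x)$ flipped at a known rate $\eta<1/2$. The conditional mean $f=(1-2\eta)h$ has score $(1-2\eta)^2$. For small ε, a single classifier at level $(1-2\eta)^2-\epsilon$ gives $E(g-f)^2\le9\epsilon$. The sign of $g$ then differs from $h$ with probability at most $9\epsilon/(1-2\eta)^2$.

### 4.2 Cost Estimation

Let the label be a cost vector $\mathbf c\in[0,\infty)^k$ with $\|\mathbf c\|_1\le Z$. Pad $k$ to a power of 2.

**Corollary 2.** (Cost Estimation) *There is a static reduction, with the number and length of its codes independent of $k$, whose output $\hat{\mathbf c}$ satisfies*

$$E\|\hat{\mathbf c}(x)-\mathbf c\|_2^2\le E\|f(x)-\mathbf c\|_2^2+\epsilon Z^2$$

*whenever $\|f(x)\|_1\le Z$ and the classifiers are adequate for $(D,f)$. For $f(x)=E[\mathbf c\mid x]$, choosing the label with the least estimated cost has expected cost-sensitive regret at most $Z\sqrt{2\epsilon}$.*

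*Proof.* We use a Hadamard row and a random threshold, as SECOC does. Let $M$ be a $\pm1$ Hadamard matrix. Draw a uniform row $j$ and a sign $y$ with mean $(M\mathbf c)_j/Z$. Apply Corollary 1 to the examples $((x,j),y)$, with comparator $(Mf(x))_j/Z$, and set $\hat{\mathbf c}(x)=(Z/k)M^Tg(x,\cdot)$.

Since $M^TM=kI$, the squared loss of $g$ is $E\|\hat{\mathbf c}(x)-\mathbf c\|_2^2/Z^2$ plus a term independent of $g$. This proves the first claim.

For the conditional mean, the first claim says $E\|\hat{\mathbf c}-f\|_2^2\le\epsilon Z^2$. The cost-sensitive regret at $x$ is at most $\sqrt2\,\|\hat{\mathbf c}(x)-f(x)\|_2$, and Jensen's inequality finishes the proof. □

Taking $\mathbf c$ to be the indicator vector of the class gives class probability estimation, with $Z=1$. Taking $\delta=\gamma=0.005$ shows that binary regret 0.49 on each created problem is enough.

### 4.3 Arbitrary Losses

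Now let the labels be $1,\dots,k$. The *Bayes risk* of a loss is

$$R_\ell(p)=\inf_a\sum_yp_y\,\ell(a,y),\qquad p\in[0,\infty)^k .$$

This function is concave and continuous. Indeed, it is upper semicontinuous as an infimum of linear functions. It is lower semicontinuous because, for any $\eta>0$, all $p'$ near $p$ satisfy $p'\ge(1-\eta)p$. By compactness, for each $\epsilon>0$ a finite set $A_\epsilon$ of actions attains $R_\ell$ to within ε throughout the probability simplex.

**Definition 4.** A *weighted least squares loss* has actions $t\in[-1,1]^J$, for some finite $J$, and the form

$$Q(t,y)=c_y+\sum_{j=1}^J\big[\alpha_{jy}(1-t_j)^2+\beta_{jy}(1+t_j)^2\big],$$

with $\alpha_{jy},\beta_{jy}\ge0$. The offsets $c_y$ may have either sign.

Minimizing over $t$ gives

$$R_Q(p)=\langle c,p\rangle+\sum_j\Phi_{\alpha_j,\beta_j}(p),\qquad\Phi_{\alpha,\beta}(p)=\frac{4\langle\alpha,p\rangle\langle\beta,p\rangle}{\langle\alpha+\beta,p\rangle},$$

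where $0/0=0$. These functions form a convex cone $\mathcal Q$ containing all linear functions. Let

$$d(\ell)=\inf_{R\in\mathcal Q}\ \max_p|R_\ell(p)-R(p)|,$$

with the maximum taken over the simplex.

**Theorem 2.** (Optimal Static Regret) *Let $\delta,\gamma>0$ satisfy $2\delta+\gamma<1/2$. For every loss $\ell$ on finitely many labels, the infimum of the regrets of static reductions equals $2d(\ell)$.*

We prove the upper bound here and the lower bound in Section 5.

*Proof of the upper bound.* We first treat a weighted least squares loss $Q$ by weighted sampling, in the manner of Costing [23]. Choose $C$ with all $c_y+C\ge0$, and add two indices:

- The first has $\alpha_y=\beta_y=(c_y+C)/2$. It contributes at least $c_y+C$, with equality at prediction 0.
- The second has $\beta_y=0$, and $\alpha_y$ chosen so that all weights for $y$ sum to the same $W>0$ for every $y$. It contributes at least 0, with equality at prediction 1.

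Map $(x,y)$ to $((x,j),1)$ with probability $\alpha_{jy}/W$, and to $((x,j),-1)$ with probability $\beta_{jy}/W$. For any $g$, $W$ times its squared loss is at least $C$ plus the $Q$-loss of $(g(x,j))_{j\le J}$. Equality holds if $g$ predicts 0 and 1 on the two added indices. Extend the comparator in this way, and pass the sampled indices in the added feature $z$. Corollary 1 with accuracy $\epsilon/W$ then gives a static reduction for $Q$ with regret ε.

Now suppose $|R_\ell-R_Q|\le d$ on the simplex. For each action $a$ of $\ell$, the minimax theorem gives

$$\min_t\max_y\,[Q(t,y)-\ell(a,y)]=\max_p\Big[R_Q(p)-\sum_yp_y\ell(a,y)\Big]\le d .$$

So there is an action $\varphi(a)$ with $Q(\varphi(a),y)\le\ell(a,y)+d$ for all $y$. The same argument, applied to mixtures over $A_\epsilon$, gives for each $t$ a random action $\psi(t)$ with $E\,\ell(\psi(t),y)\le Q(t,y)+d+\epsilon$ for all $y$.

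Use the reduction for $Q$, applying $\varphi$ inside Lift and $\psi$ to the output. Its regret is at most $2d+2\epsilon$. □

### 4.4 Log Loss

**Corollary 3.** (Log Loss) *Log loss on $k$ labels has a static reduction with regret ε. The bounds of Theorem 1 hold for it with an additional polynomial dependence on $k$.*

*Proof.* The Bayes risk is the entropy, and

$$-q\ln q=\int_0^1\frac{q(1-q)}{q+u(1-q)}\,du .$$

The integrand lies in $[0,1]$ and is nonincreasing in $u$. Its average over $u=1/N,2/N,\dots,1$ is therefore within $1/N$ of the integral.

For $q=p_y$, each term of that average is $\Phi_{\alpha,\beta}(p)$ with $\langle\alpha,p\rangle=p_y/(4Nu)$ and $\langle\beta,p\rangle=(1-p_y)/(4N)$. Summing over $y$ gives a loss $Q$ with $d\le k/N$, $J=kN$ and $W=O(k+\log N)$. Take $N$ of order $k/\epsilon$.

The map $\varphi$ is a convex minimization over a box, which subgradient descent solves to accuracy ε in polynomial time. For $\psi(t)$, predict probabilities proportional to $e^{-Q(t,y)}$. This loses at most $d$, because

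$$\ln\sum_ye^{-Q(t,y)}=\max_p\Big[R_\ell(p)-\sum_yp_yQ(t,y)\Big]\le d.\qquad\square$$

## 5 Static Codes Can Not Do Better

Least squares appears in Theorem 2 because, seen from one example, predicting the label of any block code is a weighted least squares problem. The next lemma, a form of the tensorization of the less noisy order [19, 20], lets us use this.

For a sign $b$, write $V(b\mid U)=E(b-E[b\mid U])^2$. Write $K(y)$ for the output of a channel $K$ on input $y$, with fresh randomness at each use.

**Lemma 3.** *Let $K_+$ and $K_-$ be channels on a finite input set. Suppose that $V(b\mid K_+(y))\le V(b\mid K_-(y))$ for every joint law of $(b,y)$. Then for every joint law of $(b,z,y_1,\dots,y_m)$,*

$$V(b\mid z,K_+(y_1),\dots,K_+(y_m))\le V(b\mid z,K_-(y_1),\dots,K_-(y_m)).$$

*Proof.* Replace $K_-$ by $K_+$ one position at a time. At position $i$, condition on $z$ and on the outputs at the other positions. This leaves some joint law of $(b,y_i)$ and does not alter the channel at position $i$. Apply the hypothesis to that law and average. □

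*Proof of the lower bound in Theorem 2.* Assume $d(\ell)>0$, and fix a static reduction with regret ρ. We construct two signals about the label. One is better for $\ell$, while the other is at least as good, in squared loss, for every block code.

**The signals.** In the space of continuous functions on the simplex, separate $\mathcal Q$ from the open ball of radius $d(\ell)$ around $R_\ell$. The Hahn–Banach and Riesz theorems give a signed measure ν of total variation norm 1 such that

$$\int R_\ell\,d\nu\ge d(\ell),\qquad\int R\,d\nu\le0\quad\text{for all }R\in\mathcal Q .$$

Since $\mathcal Q$ contains all linear functions, $\int p\,d\nu=0$, and hence ν has total mass zero. Twice its positive and negative parts are therefore probability measures $\mu_+,\mu_-$ with a common mean π. They satisfy

$$\int R_\ell\,d\mu_+-\int R_\ell\,d\mu_-\ge2d(\ell),\qquad\int\Phi_{\alpha,\beta}\,d\mu_+\le\int\Phi_{\alpha,\beta}\,d\mu_- .\tag{3}$$

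Discard labels with $\pi_y=0$, and define channels $K_\pm(dp\mid y)=p_y\,\mu_\pm(dp)/\pi_y$. Given a law of $(b,y)$, put $\alpha_y=\Pr(b=1,y)/\pi_y$ and $\beta_y=\Pr(b=-1,y)/\pi_y$. Jointly with $b=1$ and $b=-1$, the channel output has densities $\langle\alpha,p\rangle$ and $\langle\beta,p\rangle$ with respect to $\mu_\pm$. Thus

$$V(b\mid K_\pm(y))=\int\Phi_{\alpha,\beta}\,d\mu_\pm,$$

and by (3) Lemma 3 applies.

**The distribution.** Draw $y\sim\pi$, and then $p^+=K_+(y)$ and $p^-=K_-(y)$. Each $p^\pm$ has law $\mu_\pm$, and the conditional law of $y$ given $p^\pm$ is $p^\pm$ itself.

Choose $N$ points of $X$. Build a random table by giving each point $x$ an independent copy $(p^+(x),p^-(x))$ of the pair. The table defines $D$: draw $x$ uniformly from the $N$ points, and draw $y$ from its conditional law given the pair at $x$. Let $f(x)$ be the best action in $A_\epsilon$ for $p^-(x)$. Averaging over tables,

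$$E\,\ell(D,f)\le\int R_\ell\,d\mu_-+\epsilon.\tag{4}$$

Below, $N\to\infty$ with the reduction fixed.

**The classifiers.** Consider one of the codes, of length $m$, and fix distinct $x_1,\dots,x_m$. Averaged over tables, the triples $(y_i,p^+(x_i),p^-(x_i))$ are independent copies of $(y,p^+,p^-)$. Let $B$ use the Bayes rule of this averaged experiment for predicting $b$ from $z$ and the values $p^+(x_i)$. On blocks with a repeated point, let $B=1$. Then $B$ depends on the table only through $p^+$.

A Bayes rule has error at most $V/2$, and any rule has error at least $V/4$, where $V$ is computed from the information available to the rule. For the fixed $x_i$, $\mathrm{Lift}(f)$ uses only $z$ and the values $p^-(x_i)$. Lemma 3 therefore gives

$$E\,e(\mathrm{Train}(D),B)\le2\,E\,e(\mathrm{Train}(D),\mathrm{Lift}(f))+m^2/N,$$

where the last term accounts for repeated points.

Changing one table entry changes either error rate by at most $m/N$. By the bounded differences inequality, both rates are within $o(1)$ of their means with probability $1-o(1)$. Since $2\delta<1/2-\gamma$, the classifier $B$ is adequate with probability $1-o(1)$. There are finitely many codes, so the event $\mathcal E$ that all their classifiers are adequate also has probability $1-o(1)$.

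**The decoder.** Draw a test example $(x,y)$. Let $U$ consist of $x$, the whole table of $p^+$, the decoder's examples, and all coins of the decoder and its output. The action $g(x)$ is determined by $U$. Unless $x$ occurs among the decoder's examples, which has probability $o(1)$, the law of $y$ given $U$ is $p^+(x)$.

Put $q_y=\Pr(y\text{ and }\mathcal E\mid U)$. It follows that $E\|q-p^+(x)\|_1=o(1)$. By uniform continuity of $R_\ell$ on $[0,1]^k$,

$$E[\ell(g(x),y)\,1_{\mathcal E}]\ge E\,R_\ell(q)=\int R_\ell\,d\mu_+-o(1).$$

The regret guarantee holds for every table in $\mathcal E$. By (4), the left side is thus at most $\int R_\ell\,d\mu_-+\epsilon+\rho$. Let $N\to\infty$ and then $\epsilon\to0$. By (3), $\rho\ge2d(\ell)$. □

For two labels the condition $d(\ell)=0$ has a classical form. Write $p=(\frac{1+u}2,\frac{1-u}2)$, and regard Bayes risks as functions of $u$. A function $R$ on $(-1,1)$ is *operator concave* if its concavity inequality holds in the semidefinite order for Hermitian matrices of every size with spectrum in $(-1,1)$. By the Löwner–Kraus theorem [24, Section V.4], these are exactly the functions

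$$R(u)=c_0+c_1u-\int_{[-1,1]}\frac{u^2}{1+\lambda u}\,\omega(d\lambda)\tag{5}$$

with ω a finite nonnegative measure.

**Corollary 4.** (Two Labels) *Under the conditions of Theorem 2, a loss on two labels has static reductions of arbitrarily small regret if and only if its Bayes risk is operator concave.*

*Proof.* Each $\Phi_{\alpha,\beta}$ is a polynomial of degree at most two divided by $1+\lambda u$, for some $|\lambda|\le1$. Subtracting its tangent at 0 leaves $-Cu^2/(1+\lambda u)$, and $C\ge0$ by concavity. So every member of $\mathcal Q$ has the form (5). Operator concavity is preserved by limits, which proves one direction.

Conversely, let $R_\ell$ have the form (5). By continuity on $[-1,1]$, $R_\ell(tu)\to R_\ell(u)$ uniformly as $t\uparrow1$. For fixed $t<1$, the integral representing $R_\ell(tu)$ is a uniform limit of finite nonnegative combinations of kernels $u^2/(1+\lambda u)$ with $|\lambda|<1$. The negative of each such kernel lies in $\mathcal Q$, because $\alpha=(1+\lambda,0)$ and $\beta=(0,1-\lambda)$ give

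$$\Phi_{\alpha,\beta}=(1-\lambda^2)(1-\lambda u)-(1-\lambda^2)^2\frac{u^2}{1+\lambda u}.$$

Hence $d(\ell)=0$. □

For instance, exponential loss has Bayes risk $\sqrt{1-u^2}$. This is operator concave, since $1-u^2$ is, and the square root is operator monotone and operator concave. Hinge loss has Bayes risk $1-|u|$, which is not smooth and so is not of the form (5).

**Corollary 5.** (Classification) *Under the conditions of Theorem 2, the optimal static regret for 0/1 loss is exactly $1/8$ with two labels. For every $k\ge2$ it lies in $[1/8,1/4]$.*

*Proof.* Here $R_\ell(p)=1-\max_yp_y$. The function $\sum_yp_y(1-p_y)$ belongs to $\mathcal Q$ and exceeds $R_\ell$ by $\max_yp_y-\|p\|_2^2$. This difference lies in $[0,1/4]$, and for two labels it equals $(|u|-u^2)/2\le1/8$. Shifting by a constant gives the upper bounds.

For the lower bound, restrict to an edge of the simplex. By (5), the even part $\bar R$ of any $R\in\mathcal Q$ is $c_0-\int u^2/(1-\lambda^2u^2)\,\omega(d\lambda)$, a concave function of $u^2$. So

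$$\bar R(1/2)\ge\tfrac34\bar R(0)+\tfrac14\bar R(1).$$

For $R_\ell=(1-|u|)/2$ the two sides would be $1/4$ and $3/8$. Hence $2d(\ell)\ge1/8$. □

This is consistent with Corollary 2. Small classification regret is obtained there by competing with the true conditional mean. Here the expert supplies only a label.

## 6 Discussion

**Hardness of the created problem.** Theorem 1 runs in both directions. Given examples from $D$, a score of $\theta+\epsilon$ efficiently yields an almost perfect classifier, and a weak classifier efficiently yields a score of $\theta-8\epsilon$. Up to this gap, the created problem is as hard as the original. The learner must, however, handle the lifted class, which is richer than the class of experts. This is why the barrier of [5] does not apply.

**Levels.** Corollary 1 needs a good classifier at one particular level, which is not known in advance. Its hypothesis therefore concerns each code separately, whereas the guarantee of SECOC concerns an average over subproblems.

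**Scope of the lower bound.** Theorem 2 allows any block length, any number of parallel codes, and unlimited computation. It does not cover reductions that choose later problems after seeing earlier classifiers. Nor does it cover reductions that search over relabelings of a finite sample, as in [8].

**Length of the code.** Up to logarithmic factors, $m$ is of order $\epsilon^{-10.5}$. This is far too large for practice, and we report no experiments. The shortest possible length remains open, as does the exact value in Corollary 5 for $k>2$.
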